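# PRIMAL AND DUAL BOUNDS FOR THE BEN-TAL–CHARNES MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Charnes characterized optimality in convex programming, without a constraint qualification, by a linear system depending on a parameter $\theta>0$. We ask how large its multipliers have to be. For normalized gradients and constraints that are strictly convex in the variables they involve, we find the worst case exactly, for every sparsity pattern and every $\theta\in(0,1]$. It never exceeds $\theta^{-1}+\dots+\theta^{-n}$ in $n$ variables, however ill conditioned the program is. Its order is $\theta^{-\ell}$, where $\ell$ is the length of a longest half-induced path in the pattern. For an individual program with polyhedral cones of constancy, the exponent equals a number of facial reduction steps. The method also gives the sharp inequality between the sparse and the ordinary distance to ill-posedness of a homogeneous linear system, and smoothed bounds for Kuhn–Tucker multipliers under zero-preserving perturbations.

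## 1. INTRODUCTION

We study the program

$$(P)\qquad \text{Min } f^0(x)\quad\text{s.t.}\quad f^k(x)\le 0,\quad k=1,\dots,p,\qquad x\in\mathbb R^n,$$

whose functions are differentiable and, unless we say otherwise, convex. Suppose that each constraint binding at a feasible point $x^*$ is strictly convex in the variables on which it depends. Building on [5], Ben-Tal and Charnes [6, Corollary 2.1] proved that $x^*$ is optimal exactly when, for all small $\theta>0$, the binding constraints have multipliers $y_k\ge0$ with

$$\Big|\partial_i f^0(x^*)+\sum_k y_k\,\partial_i f^k(x^*)\Big|\;\le\;\theta\sum_{k:\ f^k\text{ depends on }x_i}y_k,\qquad i=1,\dots,n. \tag{1}$$

At $\theta=0$ this is the Kuhn–Tucker (KT) system. If that system is inconsistent, the multipliers in (1) tend to infinity as $\theta\to0$. How large do they have to be?

Scale the gradients so that their entries lie in $[-1,1]$. Even when KT multipliers exist, no bound on them holds for all such data. In contrast, at an optimal point (1) always has a solution with $\sum y_k\le B(\theta)$, where $B$ is an explicit function of the sparsity pattern alone. This bound is attained for every pattern and every $\theta\in(0,1]$ (Theorem 2). It follows from a primal statement on repairing almost feasible directions (Theorem 1). It can also be reached by shrinking given multipliers, without knowing the gradients (Theorem 3). Theorem 4 treats the general system of [6] when the cones of constancy are polyhedral. Section 4 applies the method to the distance to ill-posedness (Theorem 5) and to exact KT multipliers of randomly perturbed sparse data (Theorem 6).

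A nonempty set of KT multipliers is bounded precisely under the Mangasarian–Fromovitz condition [12]. The sequential conditions of [2] need no qualification, but give no bound. The scaled conditions of [3] compare the whole residual with the norm of the whole multiplier vector, so large multipliers on one degenerate constraint can hide a residual elsewhere. The system (1) excludes this. The reduction used in Theorem 4 is essentially that of Abrams and Kerzner [1], a form of facial reduction [7]. The length of such reductions is known to control error bounds [19, 20] and rates along central paths [18], with constants that depend on the instance. We know of no earlier estimate for the multipliers of [6].

Structured distances to ill-posedness were characterized by Peña [16] and Lewis [14]. Smoothed bounds for the condition number of a linear program are known for dense perturbations [9, 11]. Bidiagonal matrices show that polynomial bounds fail when zeros must be preserved (see the closing discussion of [11]). There are zero-preserving results for symmetric matrices with perturbed diagonal [17] and for componentwise condition numbers of square systems [10]. Theorem 6 covers every pattern, with an exponent that is optimal when columns may be repeated.

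## 2. PRIMAL REPAIR THEOREM

Fix a feasible point $x^*$. Let $P^*$ be the set of binding constraints, $p^*\ge1$ its cardinality, and $r=\min(n,p^*)$. Put

$$c=\nabla f^0(x^*),\qquad a^k=\nabla f^k(x^*),$$

and let $A$ be the matrix with columns $a^k$, $k\in P^*$.

As in [6], the *block* $[k]$ is the set of indices of the variables on which $f^k$ depends, and the *cage* of $i$ is $\langle i\rangle=\{k\in P^*:i\in[k]\}$. Constant constraints are discarded, so blocks are nonempty. The *pattern* is the 0–1 matrix $E$ with $E_{ik}=1$ if and only if $i\in[k]$. Absolute values and inequalities of vectors and matrices are entrywise. After scaling the functions we may assume

$$\|c\|_\infty\le1,\qquad |A|\le E. \tag{N}$$

We write $e$ for the vector of ones, $d_{[k]}$ for the subvector indexed by $[k]$, and $u(Q)=\sum_{i\in Q}u_i$.

A *triangle* is a sequence $T=((i_1,k_1),\dots,(i_q,k_q))$, $q\geq1$, such that

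$$i_j\in[k_j],\qquad i_j\notin[k_l]\quad\text{for } l<j .$$

Its blocks form a legal covering sequence of the kind studied in [8]. Necessarily $q\le r$. We call $T$ a *cascade* if also $i_j\in[k_{j+1}]$ for all $j<q$. A cascade is thus a half-induced path $k_1,i_1,k_2,i_2,\dots$ in the incidence graph: no variable is adjacent to an earlier constraint other than its predecessor. Let $\ell$ be the greatest length $q$ of a cascade.

Let $N_T$ be the strictly upper triangular $q\times q$ matrix with entries $E_{i_jk_l}$, $j<l$. For $\theta>0$ and $\tau\ge0$ put

$$w_T(\theta,\tau)=e^t(\theta I-\tau N_T)^{-1}e=\sum_{s=1}^{q}n_s(T)\,\tau^{s-1}\theta^{-s}. \tag{2}$$

Here $n_s(T)=e^tN_T^{s-1}e$ counts the subsequences of $T$ of length $s$ that are cascades. Define

$$W(\theta,\tau)=\max_T w_T(\theta,\tau),\qquad B(\theta)=W(\theta,1-\theta)\quad(0<\theta\le1).$$

Reading a triangle backwards gives a triangle of $E^t$ with the same numbers $n_s$. Hence $W$ is unchanged when blocks and cages exchange roles. It is also unchanged when a column of $E$ is repeated, because a triangle cannot contain two equal blocks.

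**Lemma 1.** *Let $k_1,\dots,k_q$ be such that all the sets $Q_j=[k_j]\setminus\bigcup_{l<j}[k_l]$ are nonempty. Let $\varepsilon\ge0$, and let $u\ge0$ satisfy*

$$\theta\,u(Q_j)\le\varepsilon+\tau\,u([k_j]\setminus Q_j),\qquad j=1,\dots,q. \tag{3}$$

*Then $u(Q_1\cup\dots\cup Q_q)\le\varepsilon W(\theta,\tau)$. The same holds with cages in place of blocks.*

*Proof.* For $j=q,q-1,\dots,1$, choose $i_j\in Q_j$ to maximize $\sum_{l>j}E_{ik_l}\omega_l$ over $i\in Q_j$, and then define $\omega_j>0$ by

$$\theta\omega_j=1+\tau\sum_{l>j}E_{i_jk_l}\,\omega_l .$$

The pairs $(i_j,k_j)$ form a triangle $T$, and $(\theta I-\tau N_T)\omega=e$. By the choice of $i_j$,

$$1\le\theta\omega_j-\tau\sum_{l>j}E_{ik_l}\,\omega_l\qquad\text{for every }i\in Q_j .$$

Multiply by $u_i$ and sum over $i\in Q_j$ and over $j$. Since $[k_l]\setminus Q_l$ is the disjoint union of the sets $[k_l]\cap Q_j$, $j<l$, we obtain

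$$u\Big(\bigcup_j Q_j\Big)\le\sum_l\omega_l\big(\theta u(Q_l)-\tau u([k_l]\setminus Q_l)\big)\le\varepsilon\, e^t\omega=\varepsilon\, w_T(\theta,\tau).$$

For cages, apply the same argument to $E^t$. ∎

For $\varepsilon=0$, the inequalities (4) below are the constraints of the parametric program $(G,\theta)$ of [6], in the case of strictly convex restrictions. The theorem measures the cost of violating them.

**Theorem 1.** *Let $|A|\le E$, $0<\theta\le1$ and $\varepsilon\ge0$. Suppose that*

$$d^ta^k+\theta\|d_{[k]}\|_1\le\varepsilon,\qquad k\in P^*. \tag{4}$$

*Then some coordinates of $d$ can be set to zero so that the resulting vector $\bar d$ satisfies $\|d-\bar d\|_1\le\varepsilon B(\theta)$ and*

$$\bar d_{[k]}=0\quad\text{or}\quad \bar d^{\,t}a^k<0,\qquad\text{for each }k\in P^*. \tag{5}$$

*In particular, $\bar d$ is a feasible direction at $x^*$, whether or not the constraints are convex.*

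*Proof.* Put $u=|d|$ and start with $\bar d=d$. As long as (5) fails for some $k$, select such a $k$ and set $\bar d_{[k]}$ to zero. Let $k_1,k_2,\dots$ be the selected indices, and define $Q_j$ as in Lemma 1. Each $Q_j$ is nonempty, so the process stops.

When $k=k_j$ is selected, we have $\bar d^{\,t}a^k\ge0$, and within $[k]$ the vectors $d$ and $\bar d$ differ only on $[k]\setminus Q_j$. Therefore $d^ta^k\ge-u([k]\setminus Q_j)$. Substituting in (4) gives

$$\theta u(Q_j)\le\varepsilon+(1-\theta)\,u([k]\setminus Q_j).$$

Lemma 1 now bounds $\|d-\bar d\|_1=u(\bigcup Q_j)$ by $\varepsilon B(\theta)$. Finally, for a short step along $\bar d$, each binding constraint is either constant or decreases, by (5). ∎

## 3. DUAL BOUNDS

For a cone $D$ let $D^+=\{\mu:\mu^td\ge0\text{ for all }d\in D\}$, and let $I(t)=[-t,t]^n$. Given polyhedral cones $D_k$, the dual system of [6] is

$$(DG,\theta)\qquad c+Ay\in\theta\sum_{k\in P^*}\big[D_k^+\cap I(y_k)\big],\qquad y\ge0 .$$

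In [6], $D_k$ is the *cone of constancy*, consisting of the directions $d$ for which $f^k(x^*+\alpha d)=f^k(x^*)$ for all small $\alpha\ge0$. If the restriction of $f^k$ to its block is strictly convex, then $D_k=\{d:d_{[k]}=0\}$. For these coordinate subspaces, $(DG,\theta)$ is the system (1), that is,

$$(S,\theta)\qquad |c+Ay|\le\theta Ey,\qquad y\ge0 .$$

Let $M(\theta)$ be the least value of $\|y\|_1$ over the solutions of $(DG,\theta)$, or $\infty$ if there are none. Distances in this section are taken in the $\ell_1$ norm.

**Lemma 2.** *If the cones $D_k$ are polyhedral, then*

$$M(\theta)=\sup\big\{-c^td:\ d^ta^k+\theta\operatorname{dist}(d,D_k)\le1,\ k\in P^*\big\}, \tag{6}$$

*and $M(\theta)$ is attained when finite.*

*Proof.* We have $\operatorname{dist}(d,D_k)=\max(-\mu^td)$, where $\mu$ runs over the vertices of the polytope $D_k^+\cap I(1)$. So the right side of (6) is a feasible linear program with constraints $(a^k-\theta\mu)^td\le1$. Its dual minimizes $\sum y_{k\mu}$ subject to

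$$c+\sum y_{k\mu}(a^k-\theta\mu)=0,\qquad y_{k\mu}\ge0 .$$

With $y_k=\sum_\mu y_{k\mu}$, these constraints are $(DG,\theta)$. ∎

**Theorem 2.** *Let $0<\theta\le1$.*

*(i) Let $x^*$ be a local minimizer of (P), where the functions are differentiable but need not be convex, and assume (N). Then $(S,\theta)$ has a solution with $\|y\|_1\le B(\theta)$.*

*(ii) For every pattern $E$ there is a program with that pattern, a linear objective and quadratic constraints with strictly convex restrictions, which has an optimal point satisfying (N) and $M(\theta)=B(\theta)$. A single program serves for all sufficiently small $\theta$.*

*Proof.* (i) Let $d$ satisfy (4) with $\varepsilon=1$, and take $\bar d$ from Theorem 1. Since $\bar d$ is a feasible direction, $c^t\bar d\ge0$. Hence

$$-c^td\le\|c\|_\infty\|d-\bar d\|_1\le B(\theta).$$

Now apply Lemma 2 to the subspaces $\{d:d_{[k]}=0\}$.

(ii) Choose a triangle $T$ with $w_T(\theta,1-\theta)=B(\theta)$. Define $A$ as follows. Its rows outside $\{i_1,\dots,i_q\}$ are zero. Row $i_j$ equals minus row $i_j$ of $E$, except that $A_{i_jk_j}=0$. Put

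$$f^0(x)=-\sum_j x_{i_j},\qquad f^k(x)=x^ta^k+\sum_{i\in[k]}x_i^2 .$$

The linear part of $f^{k_l}$ involves only the variables $x_{i_j}$ with $j<l$. By induction on $l$, every feasible $x$ has $x_{[k_l]}=0$. Thus $x^*=0$ is optimal.

Let $\omega>0$ solve $(\theta I-(1-\theta)N_T^t)\,\omega=e$. Put $d_{i_j}=\omega_j$, and let the other coordinates of $d$ vanish. For $k=k_l$, the left side of (4) is

$$\theta\omega_l-(1-\theta)\sum_{j<l}E_{i_jk_l}\,\omega_j=1 .$$

For any other $k$ it is $-(1-\theta)\|d_{[k]}\|_1\le0$. By Lemma 2, $M(\theta)\ge e^t\omega=B(\theta)$, and (i) gives equality.

The finitely many functions $w_T(\theta,1-\theta)$ are polynomials in $1/\theta$. One of them is therefore maximal for all small $\theta$. ∎

**Corollary 2.1.** *For every pattern and $0<\theta\le1$,*

$$B(\theta)\le\theta^{-1}+\theta^{-2}+\dots+\theta^{-r}\qquad\text{and}\qquad B(\theta)\le(1+r/\theta)^{\ell}.$$

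*The first bound is attained by the full triangular $r\times r$ pattern. As $\theta\to0$, $\theta^\ell B(\theta)$ tends to a positive integer.*

*Proof.* In (2) we have $n_s(T)\le\binom rs$, with equality for the full triangular pattern. Moreover,

$$\sum_{s=1}^r\binom rs(1-\theta)^{s-1}\theta^{-s}=\sum_{s=1}^r\theta^{-s}.$$

Since $n_s(T)=0$ for $s>\ell$, we also have $B(\theta)\le\sum_{s=1}^{\ell}(r/\theta)^s$. Finally, $\theta^\ell B(\theta)\to\max_Tn_\ell(T)\ge1$. ∎

The exponent $\ell$ is familiar for several classes of patterns.

**Example 1.** (a) Suppose any two blocks are nested or disjoint. In a cascade, $[k_{j+1}]$ meets $[k_j]$ and is not contained in it. So $\ell$ is the number of blocks in a longest strictly increasing chain.

(b) Suppose the variables sit at the nodes of a scenario tree with $t$ stages, and each block consists of all variables on the path from the root to some node. In a cascade, $i_{j+1}$ lies at a later stage than $i_j$. So $\ell\le t$, whatever the number of scenarios.

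(c) Suppose the blocks are the edges of a graph. In a cascade $[k_j]=\{i_{j-1},i_j\}$, with distinct vertices $i_0,\dots,i_q$, and every simple path arises in this way. So $\ell$ is the number of edges in a longest path. In particular, computing the worst-case exponent is NP-hard.

The next example compares these multipliers with nearly optimal Lagrange multipliers.

**Example 2.** Let $f^0=-x_n$, $f^1=x_1^2$, and $f^k=x_k^2-x_{k-1}$ for $2\le k\le n$. The only feasible point is $x^*=0$. The system $(S,\theta)$ is solved by

$$y_k=\theta^{-1}(1/\theta-1)^{n-k},$$

which has order $\theta^{-n}$ at most. Suppose instead that $y\ge0$ satisfies $\inf_x\big(f^0+\sum y_kf^k\big)\ge-\varepsilon$. Evaluating at $x_k=(2\varepsilon)^{2^{n-k}}$ gives $y_1\ge\varepsilon(2\varepsilon)^{-2^n}$. The exponent is $n$ in the first case and at least $2^n-1$ in the second.

In practice one may already have multipliers, possibly enormous, from some algorithm. They can be reduced to the size $B(\theta)$ by a rule that never consults the gradients.

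**Theorem 3.** *Let $z\ge0$ and $0<\theta\le1$. From $z$, $E$ and $\theta$ alone one can construct $y$ and numbers $s_i\in[0,1]$ such that*

$$0\le y\le z,\qquad \|y\|_1\le B(\theta),\qquad s_i(Ez)_i\le(Ey)_i,$$

*and, for all $c$ and $A$ satisfying (N),*

$$|c+Ay|_i\le\theta(Ey)_i+s_i\,|c+Az|_i,\qquad i=1,\dots,n. \tag{7}$$

*In particular, if $z$ solves $(S,\eta)$ for some $\eta\ge0$, then $y$ solves $(S,\theta+\eta)$.*

*Proof.* We take $y_k=t_kz_k$, and find the factors $t_k$ by lowering a parameter $s$ from $1$. Initially all constraints are *free*. A free constraint has $t_k=s$, while a *frozen* one keeps the factor it had when it was frozen. Call a variable *open* if its cage contains a free constraint. For open $i$ put

$$\varphi_i=\theta\sum_{k\in\langle i\rangle}t_kz_k-(1-s)-\sum_{k\in\langle i\rangle}(t_k-s)z_k .$$

This is a continuous, piecewise affine function of $s$. It is nonnegative at $s=1$ and would be negative at $s=0$. Whenever $\varphi_i=0$ for an open $i$, freeze all free constraints in $\langle i\rangle$, treating ties one at a time. Otherwise continue to lower $s$. After at most $r$ freezings no free constraint remains.

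Let $s_i$ be the value of $s$ at which $i$ ceases to be open, with $s_i=1$ if its cage is empty. Then $s_i\le t_k$ for $k\in\langle i\rangle$, so $s_i(Ez)_i\le(Ey)_i$. Since $\varphi_i\ge0$ up to that moment,

$$(1-s_i)+\sum_{k\in\langle i\rangle}(t_k-s_i)z_k\le\theta(Ey)_i .$$

Together with the identity

$$(c+Ay)_i=s_i(c+Az)_i+(1-s_i)c_i+\sum_{k\in\langle i\rangle}(t_k-s_i)z_kA_{ik},$$

this gives (7).

Suppose the $j$-th freezing is caused by $i_j$ and freezes the set $Q_j\subset\langle i_j\rangle$. The equation $\varphi_{i_j}=0$ implies

$$\theta\,y(\langle i_j\rangle)\le1+y(\langle i_j\rangle\setminus Q_j).$$

This is (3) for cages, with $\varepsilon=1$ and $\tau=1-\theta$. The sets $Q_j$ cover $P^*$, so Lemma 1 gives $\|y\|_1\le B(\theta)$. ∎

**Corollary 3.1.** *Let $x^*$ be a local minimizer of a continuously differentiable, possibly nonconvex program with inequality and equality constraints. Include the equalities in $P^*$, and assume (N). For each $\theta\in(0,1]$ there is a vector $y$, nonnegative on the inequalities, with*

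$$|c+Ay|\le\theta E|y|,\qquad \|y\|_1\le B(\theta).$$

*Proof.* By [2], there are points $x^j\to x^*$ and vectors $z^j$, nonnegative on the inequalities, such that

$$\nabla f^0(x^j)+\sum_{k\in P^*}z^j_k\nabla f^k(x^j)\to0 .$$

Dividing the gradients at $x^j$ by a common factor tending to $1$ makes them satisfy (N). Apply Theorem 3 to $|z^j|$, after changing the sign of each column with $z_k^j<0$, and then restore the signs. The resulting vectors have norm at most $B(\theta)$. By (7), any of their cluster points has the required properties. ∎

We turn to general polyhedral cones of constancy. These include the cones of affine and of analytic convex constraints, which are subspaces [6]. We use Hoffman's theorem [13] in the following form: the distance to an intersection of finitely many polyhedral cones is at most a constant times the largest distance to one of them. Let $\kappa$ be such a constant, valid for all subfamilies of $\{D_k\}$. Let $h$ be the greatest number of strict inclusions in a chain

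$$\mathbb R^n\supsetneq D_{k_1}\supsetneq D_{k_1}\cap D_{k_2}\supsetneq\cdots .$$

If the cones are subspaces, then $h\le n$. Finally, put $C_0=\{d:A^td\le0\}$, $J_0=\emptyset$, and for $j\ge1$

$$J_j=\{k\in P^*:d^ta^k=0\text{ for all }d\in C_{j-1}\},\qquad C_j=C_0\cap\bigcap_{k\in J_j}D_k .$$

By induction, the sets $J_j$ increase and the cones $C_j$ decrease. Let $\nu$ be the least $j$ with $c\in C_j^+$. By Farkas' lemma, $\nu=0$ exactly when the KT system is consistent.

**Theorem 4.** *Let $x^*$ be an optimal solution of the convex program (P), and let the cones of constancy $D_k$, $k\in P^*$, be polyhedral.*

*(i) Under (N), $M(\theta)\le\sum_{j=1}^h(\kappa/\theta)^j$ for $0<\theta\le1$.*

*(ii) We have $\nu\le n$. If $c\ne0$, then $\theta^\nu M(\theta)$ has a finite positive limit as $\theta\to0$.*

*Proof.* (i) Let $d$ satisfy the constraints in (6). Suppose $k_1,\dots,k_j$ have been selected. Let $\bar d$ be a point of $D_{k_1}\cap\dots\cap D_{k_j}$ nearest to $d$, at distance $\delta_j$. Initially $\bar d=d$ and $\delta_0=0$.

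If some $k$ has $\bar d\notin D_k$ and $\bar d^{\,t}a^k\ge0$, select it as $k_{j+1}$. Then $d^ta^k\ge-\delta_j$, so $\operatorname{dist}(d,D_k)\le(1+\delta_j)/\theta$. The same bound holds for the indices selected earlier. Hence

$$\delta_{j+1}\le\kappa(1+\delta_j)/\theta .$$

The intersection shrinks strictly at each step, so the process stops after $j\le h$ steps. Then $\bar d$ is a feasible direction, and $-c^td\le\delta_j$. Lemma 2 gives (i).

(ii) A point $v$ of the relative interior $\operatorname{ri}C_{j-1}$ has $v^ta^k<0$ for all $k\notin J_j$. Consequently, if $J_{j+1}=J_j$, every point of $\operatorname{ri}C_j$ is a feasible direction, and $c\in C_j^+$. If instead $J_{j+1}\ne J_j$ and $j\ge1$, then $\dim C_j<\dim C_{j-1}$. This cannot happen for all $j=1,\dots,n$ unless $C_n=\{0\}$. Thus $\nu\le n$.

For the upper estimate, let $d$ satisfy the constraints in (6), with $\theta\le1$. We claim that

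$$\operatorname{dist}(d,C_j)=O(\theta^{-j}),$$

with constants independent of $d$ and $\theta$. For $j=0$ this follows from $A^td\le e$ and Hoffman's theorem. Assume it for $j-1$, and let $k\in J_j$. Since $a^k$ vanishes on $C_{j-1}$, we have $|d^ta^k|=O(\theta^{-(j-1)})$. The $k$-th constraint then gives $\operatorname{dist}(d,D_k)=O(\theta^{-j})$, and Hoffman's theorem proves the claim for $j$. As $c\in C_\nu^+$, it follows that $M(\theta)=O(\theta^{-\nu})$.

If $\nu=0$, the lower estimate follows from $\|c\|_\infty\le M(\theta)(\max_k\|a^k\|_\infty+\theta)$. Let $\nu\ge1$. Choose $v_j\in\operatorname{ri}C_{j-1}$ for $1\le j\le\nu$, with $c^tv_\nu<0$. Choose $\gamma\in(0,1]$ so that $v_j^ta^k\le-\gamma$ whenever $k\notin J_j$. Put

$$V=\sum_j\|v_j\|_1,\qquad \lambda=\frac{\gamma}{V\theta},\qquad d=\sum_{j=1}^{\nu}\lambda^jv_j ,$$

with $\theta$ so small that $\lambda\ge1$. All the products $v_j^ta^k$ are nonpositive. We check the constraints in (6).

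If $k\in J_j\setminus J_{j-1}$ with $j\le\nu$, then $v_l\in D_k$ for $l>j$. Hence

$$\theta\operatorname{dist}(d,D_k)\le\theta V\lambda^j=\gamma\lambda^{j-1}.$$

For $j=1$ this is at most $1$. For $j\ge2$ it is offset by $d^ta^k\le-\gamma\lambda^{j-1}$. If $k\notin J_\nu$, then $\theta\operatorname{dist}(d,D_k)\le\gamma\lambda^{\nu-1}$, while $d^ta^k\le-\gamma\lambda^\nu$. So $d$ is admissible, and

$$M(\theta)\ge-c^td=|c^tv_\nu|\,\lambda^\nu+O(\lambda^{\nu-1}).$$

Thus $\theta^\nu M(\theta)$ stays between two positive constants for small $\theta$. It is semialgebraic, hence monotone near $0$, and so it converges. ∎

**Remark.** By Theorems 2 and 4, $\ell$ is the largest value of $\nu$ among programs with pattern $E$ and strictly convex restrictions. Ill conditioning therefore cannot raise the uniform exponent above the largest exponent of an individual program. For general polyhedral cones we do not know whether this remains true.

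## 4. SPARSE PERTURBATIONS

In this section $A$ is any real $n\times p^*$ matrix that vanishes outside the pattern $E$, and $m$ is the number of ones in $E$. Distances between matrices are measured by the largest absolute entry. We use the theorem of Oettli and Prager [15]: for $y\ge0$ and $F\ge0$,

$$|c+Ay|\le\theta Fy\iff c+(A+\Delta)y=0\ \text{ for some }|\Delta|\le\theta F. \tag{8}$$

Consider the closed sets of $n\times p^*$ matrices

$$\Sigma_1=\{A:Ay=0\text{ for some }y\ge0,\ y\ne0\},\qquad \Sigma_2=\{A:A^td\le0\text{ for some }d\ne0\}.$$

Their intersection $\Sigma$ is the usual set of ill-posed instances of the system $A^td<0$. Let $\rho(A)$ be the distance from $A$ to $\Sigma$. Let $\rho_E(A)\ge\rho(A)$ be the same distance when only entries within the pattern may change.

By Gordan's theorem, $\Sigma_1$ and $\Sigma_2$ cover all matrices, so every segment joining them meets $\Sigma$. Hence $\rho(A)$ is the larger of the distances to $\Sigma_1$ and $\Sigma_2$, and likewise for $\rho_E(A)$.

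**Theorem 5.** *If $|A|\le E$ and $\rho_E(A)=\theta>0$, then*

$$\rho(A)\ge 1/W(\theta,1).$$

*For every pattern and every $\theta\in(0,1]$, equality holds for some such $A$. Thus $\ell$ is the least exponent for which $\rho\ge\mathrm{const}\cdot\rho_E^{\,\ell}$ holds throughout $|A|\le E$.*

*Proof.* Let $\eta>0$ and $\varepsilon=\rho(A)<1/W(\eta,1)$. We show that $\rho_E(A)\le\eta$. The inequality then follows by letting $\eta$ increase to $\theta$.

Since $A$ is within $\varepsilon$ of $\Sigma_2$, there is a $d$ with $\|d\|_1=1$ and $A^td\le\varepsilon e$. Run the process in the proof of Theorem 1, now selecting $k$ whenever $\bar d^{\,t}a^k>\eta\|\bar d_{[k]}\|_1$. With $u=|d|$, each selected $k=k_j$ satisfies

$$\eta\,u(Q_j)<\bar d^{\,t}a^k\le\varepsilon+u([k]\setminus Q_j).$$

By Lemma 1, $\|d-\bar d\|_1\le\varepsilon W(\eta,1)<1$. The final $\bar d$ is therefore nonzero, and $A^t\bar d\le\eta E^t|\bar d|$. Hence $A-\eta\operatorname{diag}(\operatorname{sign}\bar d)E\in\Sigma_2$.

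Similarly, there is a $y\ge0$ with $\|y\|_1=1$ and $|Ay|\le\varepsilon e$. Start with $\bar y=y$, and set $\bar y$ to zero on the cage $\langle i\rangle$ whenever $|A\bar y|_i>\eta(E\bar y)_i$. The same estimate, for cages, leaves $\bar y\ne0$ with $|A\bar y|\le\eta E\bar y$. By (8), a perturbation of size at most $\eta$ within the pattern reaches $\Sigma_1$. Thus $\rho_E(A)\le\eta$.

For equality, choose $T$ with $w_T(\theta,1)=W(\theta,1)$. Every block contains some $i_j$, since otherwise it could be placed in front of $T$ and would increase $w_T$. Let $j(k)$ be the largest $j$ with $i_j\in[k]$, so that $j(k_l)=l$. In column $k$ put $\theta$ in row $i_{j(k)}$, put $-1$ in the other rows $i_j\in[k]$, and put zeros elsewhere.

Given a nonzero $y\ge0$, let $j=\max\{j(k):y_k>0\}$. Then

$$(Ay)_{i_j}=\theta(Ey)_{i_j}>0. \tag{9}$$

By (8), $\rho_E(A)\ge\theta$. Also $A\notin\Sigma_1$, so $\rho(A)$ is the distance to $\Sigma_1$.

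Now put $y_{k_l}=\omega_l$, where $(\theta I-N_T)\omega=e$, and let the other coordinates of $y$ vanish. Then

$$\|Ay\|_\infty=1,\qquad \|y\|_1=W(\theta,1). \tag{10}$$

The matrix $A-Aye^t/\|y\|_1$ lies in $\Sigma_1$, so $\rho(A)\le1/W(\theta,1)$. Since $W(\cdot,1)$ is strictly decreasing, the first part forces $\rho_E(A)=\theta$ and equality. The last assertion follows from (2), because $\rho_E\le1$ when $|A|\le E$. ∎

We call $A$ *$\phi$-smooth* if its $m$ entries within the pattern are independent random variables with densities at most $\phi$. The next lemma is in the spirit of the one-constraint-at-a-time argument of [11] and the bounded-density model of [4].

**Lemma 3.** *Let $A$ be $\phi$-smooth. Within the space of matrices vanishing outside $E$, let $X$ be either*

*(a) the set of $A$ with $c+Ay=0$ for some $y\in Y$, where $Y\subset\mathbb R^{p^*}_+$ is compact and convex, or*

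*(b) the set of $A$ belonging to $\Sigma_2$.*

*Then $\Pr\{0<\operatorname{dist}(A,X)\le\theta\}\le2m\phi\theta$.*

*Proof.* Enumerate the ones of $E$, and let $F_j$ be the matrix containing only the first $j$ of them. The sets $X_j=X+\{\Delta:|\Delta|\le\theta F_j\}$ are closed. It suffices to prove that $\Pr\{A\in X_j\setminus X_{j-1}\}\le2\phi\theta$ for each $j$.

Fix all entries except the $j$-th, say $\xi=A_{ik}$. On this line, $X_j$ is the $\theta$-neighbourhood of $X_{j-1}$. We show that $X_{j-1}$ meets the line in an interval or in the complement of an interval. The neighbourhood then adds length at most $2\theta$, which proves the lemma.

In case (a), by (8), $A\in X_{j-1}$ means that $|c+Ay|\le\theta F_{j-1}y$ for some $y\in Y$. Let $y',y''$ serve for the values $\xi'<\xi''$, and let $\xi'<\xi<\xi''$. If $y'_k=0$ or $y''_k=0$, that vector also serves for $\xi$. Otherwise choose $\alpha\in(0,1)$ with

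$$\alpha\xi'y'_k+(1-\alpha)\xi''y''_k=\xi\big(\alpha y'_k+(1-\alpha)y''_k\big).$$

Then $\alpha y'+(1-\alpha)y''$ serves for $\xi$. So the section is an interval.

In case (b), $A\in X_{j-1}$ means that $A^td\le\theta F_{j-1}^t|d|$ for some $d\ne0$. Each $d$ serves for no $\xi$, for a half-line, or for all $\xi$. A union of such sets is the complement of an interval. ∎

For fixed $c$ with $\|c\|_\infty\le1$, let

$$K(A)=\inf\{\|y\|_1:c+Ay=0,\ y\ge0\}$$

be the least norm of an exact KT multiplier.

**Theorem 6.** *(i) Let $A$ be $\phi$-smooth and $0<\theta\le1$. Then*

$$\Pr\{|A|\le E,\ \ B(\theta)<K(A)<\infty\}\le2m\phi\theta,$$

$$\Pr\{|A|\le E,\ \ 0<\rho(A)<1/W(\theta,1)\}\le4m\phi\theta .$$

*(ii) Given any pattern, replace column $k$ by $2^{|[k]|}$ copies, which leaves $W$, $B$ and $\ell$ unchanged. For each $\phi\ge8$, the new pattern carries a $\phi$-smooth matrix with entries in $[-1,1]$ such that, for a suitable $c$, always*

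$$B(4/\phi)\le K(A)<\infty .$$

*It carries another such matrix for which always $0<\rho(A)\le1/W(8/\phi,1)$.*

*Proof.* (i) Take $Y=\{y\ge0:\|y\|_1\le B(\theta)\}$ in Lemma 3(a). If $|A|\le E$ and $K(A)<\infty$, then Theorem 3 and (8) give $\operatorname{dist}(A,X)\le\theta$. If $K(A)>B(\theta)$, then $A\notin X$. This proves the first estimate.

In the second event, $0<\rho_E(A)\le\theta$ by Theorem 5. So the distance within the pattern to $\Sigma_1$ or to $\Sigma_2$ lies in $(0,\theta]$. Apply Lemma 3(a), with $c=0$ and $Y$ the unit simplex, and Lemma 3(b).

(ii) Put $\sigma=4/\phi$, and let $|A^0|\le E$. Index the copies of column $k$ by the sign vectors $\zeta\in\{\pm1\}^{[k]}$. Give copy $\zeta$ the entries

$$\tfrac12\big(A^0_{ik}+\zeta_i\xi_{ik\zeta}\big),\qquad i\in[k],$$

where the $\xi_{ik\zeta}$ are independent and uniform on $[\sigma/2,\sigma]$. The resulting matrix $A$ is $\phi$-smooth, with entries in $[-1,1]$.

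Consider the convex hull of the copies of column $k$ in $2A$. It lies in the cube of radius $\sigma$, in the coordinates $[k]$, centred at column $k$ of $A^0$. It contains the concentric cube of radius $\sigma/2$, as one sees by testing any linear functional on the copy with matching signs.

First take $c$ and $A^0$ from Theorem 2(ii), for the parameter $\sigma$. Since $(S,\sigma/2)$ is consistent for these data, the inner inclusion and (8) give $K(A)<\infty$. If $c+Ay=0$ with $y\ge0$, then summing $y/2$ over the copies of each column gives a solution of $(S,\sigma)$ for $A^0$. Hence $\|y\|_1\ge2B(\sigma)$.

Next take $A^0$ from the proof of Theorem 5, for the parameter $2\sigma$. By (9) and the outer inclusion, $A\notin\Sigma_1$, so $\rho(A)>0$. By (10) and the inner inclusion, the convex hull of the columns of $A$ contains a point of maximum norm at most $1/W(2\sigma,1)$. Subtracting this point from every column gives a matrix in $\Sigma_1$. Hence $\rho(A)\le1/W(2\sigma,1)$. ∎

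**Remark.** Let $A$ be $\phi$-smooth with entries in $[-1,1]$, and let $0<\beta\le1$. By Corollary 2.1 and Theorem 6, with probability at least $1-\beta$ the KT system is either inconsistent or has a solution with

$$\|y\|_1\le(1+2rm\phi/\beta)^{\ell}.$$

This is polynomial in the dimensions and in $\phi$ on every class of patterns with bounded cascades, such as the scenario trees of Example 1(b) with a fixed number of stages. By Theorem 6(ii), the exponent of $\phi$ cannot be lowered when blocks may be repeated. For a pattern without repetitions the best smoothed exponent may be smaller than $\ell$, and we have not determined it.
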